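# Differentially Private Submodular Maximization When the Knapsack Costs Are the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In private submodular maximization subject to a knapsack constraint (SMK), the objective depends on sensitive data and the costs are public. We study the reverse situation: the objective is public, and each element is a person whose cost must be protected. For monotone objectives on $n$ elements, we show that the best approximation ratio attainable through an $\varepsilon$-differentially private announcement is $\Theta(\sqrt{\varepsilon/\log n})$, for $n^{-1/100}\le\varepsilon\le1$. Our algorithm runs in expected polynomial time and publishes one price per person. With high probability, even the sum of the accepted prices fits in the budget. The matching lower bound holds for arbitrary announcements, approximate privacy and unbounded computation. Sending each person a confidential decision instead can improve the ratio by at most a factor $O(\sqrt{\log n})$.

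## 1 Introduction

Many selection problems ask for a set of maximum submodular value whose total cost fits a budget. For monotone objectives, this SMK problem has a $(1-1/e)$-approximation (Sviridenko, 2004). Zadicario and Milo (2026) showed that the ratio survives when the objective depends on a sensitive dataset, with differential privacy (DP) contributing only an additive error.

Their algorithms use the costs freely, to test feasibility and to calibrate the noise in each density score. When the elements are people, however, the costs may be exactly what needs protection.

**Example 1.1.** A city pays households to host air-quality sensors. Addresses are public, and so is the submodular function measuring how well a set of households covers the city. The least payment $c_u$ that household $u$ would accept reveals something about its finances. The city collects these amounts in confidence and publishes an offer $\pi_u$ for every address. Each household joins if $c_u\le\pi_u$. The offers should buy good coverage within the budget without disclosing any $c_u$.

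In this work, we ask *how well SMK can be approximated when the costs are the private data.*

The chosen set cannot itself be published privately, because raising $c_u$ above the budget must exclude $u$. The standard remedy is the *billboard model* (Hsu et al., 2014). The algorithm publishes a DP message, and each person's membership is determined by that message and her own cost. *Joint* DP is more permissive and allows a confidential message to each person.

Known packing algorithms in these models lose only an additive term, but their objectives are sums over individuals. With a submodular objective, a person's worth depends on who else is affordable, and that information is private. We show that this forces a multiplicative loss, and we determine its order. Table 1 summarizes the results.

**Algorithm.** We give an $\varepsilon$-DP price list with approximation ratio $\Omega(\sqrt{\varepsilon/\log n})$. It needs no bounds on the costs, and its additive error does not grow with the size of the solution.

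**Lower Bounds.** No billboard algorithm improves this ratio by more than a constant factor. This holds already for a matroid rank function when each person is either available at unit cost or unaffordable. No jointly private algorithm exceeds ratio $O(\sqrt\varepsilon)$.

*Table 1. Guarantees with private costs. Here $L$ is the largest singleton value, $B$ the budget and $\beta$ the failure probability. Rows (ii) and (iii) assume $n^{-1/100}\le\varepsilon\le1$ and $\delta\le1/n$.*

| | Objective | Model | Ratio | Additive error | Source |
|---|---|---|---|---|---|
| (i) | Monotone submodular | Price list | $\Omega(\sqrt{\varepsilon/\log n})$ | $O(\frac L\varepsilon\log\frac n\beta)$ | Theorem 4.1 |
| (ii) | Matroid rank | Any billboard | At most $O(\sqrt{\varepsilon/\log n})$ | Even with $O(L\sqrt n)$ | Theorem 4.2 |
| (iii) | Partition matroid rank | Joint DP | At most $O(\sqrt\varepsilon)$ | Even with $O(L\sqrt n)$ | Theorem 4.3 |
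| (iv) | Linear, fractional | Billboard | $1$ | $\eta nL$ if $B\ge\tilde O(\frac{c_{\max}}{\eta\varepsilon})$ | Huang and Zhu (2018) |

## 2 Related Work

**Private Submodular Maximization.** Gupta et al. (2010) and Ghazi et al. (2024) treat decomposable objectives. Mitrovic et al. (2017) treat objectives of bounded sensitivity. Sadeghi and Fazel (2021) and Zadicario and Milo (2026) handle knapsack constraints. In all of these problems the feasible sets are public. Our privacy proof uses a method of Ghazi et al.: prove one-sided privacy for a sequence of threshold tests, and make it two-sided by subsampling.

**Jointly Private Allocation.** Joint DP is due to Kearns et al. (2014). The results closest to ours concern matchings and allocations (Hsu et al., 2014), separable convex programs (Hsu et al., 2016) and packing (Huang and Zhu, 2018). The last two allow private resource demands, but require the objective to separate over individuals. We know of no earlier guarantee for a general submodular objective with arbitrary private costs in these models.

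**Budget-Feasible Procurement.** Singer (2010) introduced SMK with costs known only to the sellers. Badanidiyuru et al. (2012) and Balkanski and Hartline (2016) studied posted prices for it. That literature concerns incentives, which we do not address. We borrow its idea of making prices proportional to marginal values.

**Lower Bounds.** Our hard objective is a version of the expander matroids of Balcan and Harvey (2011). The analysis uses the fact that private outputs generalize (Dwork et al., 2015), which Aliakbarpour et al. (2024) applied to billboards in multitask learning.

## 3 Preliminaries

**Differential Privacy.** The ground set $\mathcal N$ consists of $n\ge2$ people, and the dataset is a cost vector $c\in\mathbb R_{>0}^{\mathcal N}$. Two vectors are *$u$-neighbors* if they agree outside coordinate $u$.

**Definition 3.1.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if, for every $u$, all $u$-neighbors $c,c'$ and every event $\mathcal E$,
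$$\Pr[\mathcal A(c)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(c')\in\mathcal E]+\delta .$$
We omit $\delta$ when it is zero. An algorithm that selects a set $S\subseteq\mathcal N$ is:

- *jointly DP* if this inequality holds for $u$-neighbors and all events determined by $S\setminus\{u\}$;
- a *billboard algorithm* if it publishes a DP message, and the membership of each $u$ is a function of $u$, $c_u$ and the message.

Coins used in the individual decisions can be appended to the message. Every billboard algorithm is jointly DP (Hsu et al., 2014).

We use four standard facts (Dwork and Roth, 2014):

1. Pure privacy parameters add under adaptive composition.
2. Adding $\mathrm{Lap}(1/\varepsilon)$ noise to a query of sensitivity $1$ is $\varepsilon$-DP.
3. The DP inequality extends to expectations of $[0,1]$-valued functions.
4. For inputs differing in at most $t$ coordinates, it holds with right-hand side $e^{t\varepsilon}(\Pr[\mathcal A(c')\in\mathcal E]+t\delta)$.

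**Private Selection.** As in Zadicario and Milo's algorithm, we choose among many private runs without composing over them.

**Theorem 3.2** (Liu and Talwar, 2019). *Suppose an $\varepsilon_0$-DP algorithm outputs a candidate with a score. Run it repeatedly and independently, stopping after each run with a fixed probability $\gamma\in(0,1]$. Releasing the highest-scoring candidate and its score is $3\varepsilon_0$-DP.*

**Submodular Functions.** Throughout, $f:2^{\mathcal N}\to\mathbb R_+$ is a public monotone submodular function with $f(\varnothing)=0$, given by a value oracle. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $L=\max_u f(\{u\})$.

**Lemma 3.3** (Feige et al., 2011; Vondrák, 2010). *Suppose $L\le1$, and let $R$ contain each element of $A$ independently with probability $q$. Then $\mathbb E f(R)\ge qf(A)$ and $\operatorname{Var}f(R)\le\mathbb Ef(R)$.*

The variance bound follows from the Efron–Stein inequality, since $\sum_{u\in R}f(u\mid R\setminus\{u\})^2\le f(R)$.

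**SMK with Private Costs.** The budget $B>0$ is public, and $\mathrm{OPT}$ maximizes $f(S)$ subject to $c(S)=\sum_{u\in S}c_u\le B$. A *price list* $\pi\in\mathbb R_+^{\mathcal N}$ selects $S=\{u:c_u\le\pi_u\}$. The condition $\pi(S)\le B$ implies feasibility. An algorithm is *admissible* if $\Pr[c(S)>B]\le1/n$ for every $c$.

## 4 Challenges and Results

### 4.1 Private Price Lists

**One Test per Person.** A person should receive a low offer if many affordable people make her redundant. Testing everyone under standard composition requires noise polynomial in $n$. We instead maintain a public set $T$ of elements declared redundant, and measure all marginals on top of $T$. By submodularity, one person's influence on all these declarations telescopes to at most her own value.

**Values on Different Scales.** A valuable person can still make many people of small value redundant. We therefore replace each person by copies whose values are truncated at different scales, and scan the copies from small to large. A copy then influences only tests at its own scale or above.

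**Unknown Price Scale.** We do not know which scale will determine a person's price. Dividing her privacy budget evenly among the $O(\log n)$ scales would lose another factor $\sqrt{\log n}$. We concentrate it near a current price ceiling and lower the ceilings over $O(\log\log n)$ rounds. Each round reduces the overpayment factor to roughly its square root.

**Main Result.**

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$ and $\beta\in(0,1)$, there is an $\varepsilon$-DP algorithm that outputs a price list $\pi$ with the following guarantee. For every cost vector, with probability at least $1-\beta$, the set $S=\{u:c_u\le\pi_u\}$ satisfies $c(S)\le\pi(S)\le B$ and*
$$f(S)\ge\Omega\Big(\sqrt{\tfrac{\varepsilon}{\log n}}\Big)f(\mathrm{OPT})-O\Big(\tfrac L\varepsilon\log\tfrac n\beta\Big).$$
*Its expected running time is $\mathrm{poly}(n)/\beta$.*

### 4.2 Lower Bounds

**Small Crowds Are Invisible.** A private algorithm must treat a person about equally whether she is alone or has $s\approx1/\varepsilon$ available substitutes. Suppose a $1/\sqrt s$ fraction of the attainable value is held by such crowds. The crowds then exhaust the budget unless the average selection rate is $O(1/\sqrt s)$.

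**Overlapping Crowds.** A billboard cannot name the members of a crowd. It has to lower the selection rate on the whole cluster from which the crowd was drawn. We build overlapping clusters such that any one message can single out only an $n^{-\Omega(1)}$ fraction of them. Singling out the right cluster then requires a crowd of size $\Omega(\log n/\varepsilon)$.

**Main Results.** In both statements, $C$ is an absolute constant, $n$ is sufficiently large, $n^{-1/100}\le\varepsilon\le1$ and $0\le\delta\le1/n$.

**Theorem 4.2.** *There are a matroid rank function $f$ on $n$ elements and a budget $B$ such that, for every admissible $(\varepsilon,\delta)$-DP billboard algorithm, some $c\in\{1,2B\}^{\mathcal N}$ satisfies*
$$f(\mathrm{OPT})\ge\tfrac1C\sqrt{\tfrac{n\log n}{\varepsilon}}\qquad\text{and}\qquad\mathbb Ef(S)\le C\sqrt n .$$

**Theorem 4.3.** *There are a partition matroid rank function $f$ on $n$ elements and a budget $B$ such that, for every admissible jointly $(\varepsilon,\delta)$-DP algorithm, some $c\in\{1,2B\}^{\mathcal N}$ satisfies*
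$$f(\mathrm{OPT})\ge\tfrac1C\sqrt{\tfrac n\varepsilon}\qquad\text{and}\qquad\mathbb Ef(S)\le C\sqrt n .$$

With $\beta=1/n$, the algorithm of Theorem 4.1 is admissible, and its additive error on these instances is $o(\sqrt n)$. Theorems 4.1 and 4.2 therefore match up to a constant factor.

## 5 Private Price Lists

Theorem 4.1 follows from Lemmas 5.2, 5.4 and 5.7. The proofs are in Appendix A. We may assume $L>0$, and we rescale so that $L=1$. Set
$$\mathcal V=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\},\qquad M=16\lceil\log_2(2n)\rceil,\qquad I=\lceil\log_2M\rceil,$$
$$\lambda=\frac{\varepsilon}{72M},\qquad\alpha=\frac{\sqrt\lambda}{32},\qquad f^*=f(\mathrm{OPT}).$$

A *copy* is a pair $x=(u,v)\in\mathcal N\times\mathcal V$, with *owner* $u$ and *size* $v(x)=v$. For a set $W$ of copies, define
$$g(W)=\min_{X\subseteq\mathcal N}\Big\{f(X)+\sum_{(u,v)\in W,\ u\notin X}v\Big\}.$$
This is the classical convolution with a modular function (Lovász, 1983), applied to copies.

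**Lemma 5.1.**

1. *The function $g$ is monotone and submodular, $g(\varnothing)=0$, and $g(\{x\})\le v(x)$.*
2. *If $A$ contains all owners of copies in $W$, then $g(W)\le f(A)$.*
3. *Suppose weights $w_o\ge0$ on $O\subseteq\mathcal N$ satisfy $w(X)\le f(X)$ for all $X\subseteq O$. If $W=\{(o,v_o):o\in O\}$ with $v_o\ge w_o$, then $g(W)\ge w(O)$.*

Let $\mathrm{top}(W)$ be the vector whose $u$-th entry is the largest size of a copy of $u$ in $W$, or $0$ if there is none. A parameter $\tau>0$ converts money into value. For $z\in[0,1]^{\mathcal N}$, write
$$S_z=\{u:\tau c_u\le z_u\},\qquad\mathrm{pay}(z)=\sum_{u\in S_z}z_u .$$
The price list $z/\tau$ selects $S_z$ and spends $\mathrm{pay}(z)/\tau$.

Algorithm 1 takes ceilings $b\in(\mathcal V\cup\{0\})^{\mathcal N}$. It returns new ceilings $b'\le b$ and a sparse vector of offers $z$.

> **Algorithm 1** `DP-Scan`$(c,\tau,b,\lambda')$
>
> 1. Let $\mathcal C=\{(u,v)\in\mathcal N\times\mathcal V:v\le b_u\}$. For $x=(u,v)\in\mathcal C$, set $a_x=\lambda'v/b_u$ and $p_x=a_x\mathbf 1[\tau c_u\le v]$.
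> 2. Draw independent sets $Q_1,\dots,Q_M$, each containing every $x\in\mathcal C$ independently with probability $p_x$. Set $T=U=\varnothing$.
> 3. Scan $\mathcal C$ in a fixed order of nondecreasing size. Skip $x$ if $g(x\mid T)<v(x)/4$. Otherwise:
>    - compute $y_x=\frac1{v(x)}\sum_{i=1}^M g\big(x\mid T\cup(Q_i\cap U)\big)$;
>    - add $x$ to $T$ with probability $\varphi(y_x)=\min\{1,2^{M/16-y_x}\}$, and to $U$ with the remaining probability.
> 4. Form $U'$ by keeping each $x\in U$ independently with probability $a_x$.
> 5. Return $b'=\mathrm{top}(U)$ and $z=\mathrm{top}(U')$.

Algorithm 2 iterates the scan, thins one of the resulting vectors, and keeps the best of many trials.

> **Algorithm 2** `DP-Price-List`$(c,B,\varepsilon,\beta)$
>
> 1. Set $p_0=\frac1{8n|\mathcal V|^2(I+1)}$, $\gamma=\frac{\beta p_0}2$ and $\Lambda=\frac6\varepsilon\ln\frac1{\beta\gamma}$.
> 2. Repeat the following trial, stopping after each repetition with probability $\gamma$.
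>    - Draw $v,q\in\mathcal V$ and $j\in\{1,\dots,I+1\}$ uniformly and independently. Set $\tau=1/(vB)$ and $b^0=(1,\dots,1)$.
>    - For $r=1,\dots,I$, let $(b^r,z^r)$ be the output of `DP-Scan`$(c,\tau,b^{r-1},2^{r-I}\lambda)$. Set $z^{I+1}=b^I$.
>    - Obtain $z$ from $z^j$ by keeping each entry independently with probability $q$ and zeroing the rest.
>    - Record $\pi=z/\tau$ with score $\min\{f(S_z),\ \tau B-\mathrm{pay}(z)\}+\mathrm{Lap}(6/\varepsilon)$.
> 3. Return the recorded list of highest score if that score is at least $\Lambda$. Otherwise return $\pi=0$.

**Lemma 5.2.** *Algorithm 2 performs $\tilde O(n^2/\beta)$ submodular minimizations in expectation, and its expected running time is $\mathrm{poly}(n)/\beta$.*

**Privacy Analysis.** The costs enter Algorithm 1 only through the sets $Q_i$. Adding one copy to one of these sets at most doubles the probability of any outcome. Since each person is rarely sampled, this gives two-sided privacy.

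**Lemma 5.3.** *For fixed $\tau$, $b$ and $\lambda'\le1/(4M)$, Algorithm 1 is $6M\lambda'$-DP.*

**Lemma 5.4.** *Algorithm 2 is $\varepsilon$-DP.*

**Utility Analysis.** A single quantity controls what a scan pays, what it buys and what it discards.

**Lemma 5.5.** *In Algorithm 1, let $T$ and $U$ denote the final sets, and let $Y=\mathbb E\big[\frac1M\sum_i g(Q_i\cap U)\big]$. Then:*

1. *$\mathbb E\,\mathrm{pay}(z)\le16Y$ and $\mathbb E\sum_{u\in S_{b'}}(b'_u)^2/b_u\le16Y/\lambda'$;*
2. *$\mathbb Ef(S_z)\ge Y/2$;*
3. *$\mathbb Eg(T)\le2Y+1$;*
4. *every $x\in\mathcal C\setminus U$ satisfies $g(x\mid T)\le v(x)/4$.*

If $Y$ is large in some round, that round's sparse offers buy substantial value cheaply. If $Y$ is always small, the final ceilings retain a constant fraction of $f^*$ and overspend by a factor $O(1/\alpha)$.

**Lemma 5.6.** *Suppose $\alpha f^*\ge1$, and run a trial with a fixed $\tau$ satisfying $\tau B\le f^*/2$. Then some $j\in\{1,\dots,I+1\}$ satisfies*
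$$\mathbb E\big[f(S_{z^j})-\alpha\,\mathrm{pay}(z^j)\big]\ge\alpha f^*/4 .$$

Thinning and private selection turn this into the final guarantee.

**Lemma 5.7.** *With probability at least $1-\beta$, the list returned by Algorithm 2 selects a set $S$ with $\pi(S)\le B$ and $f(S)\ge\alpha f^*/64-\Lambda$.*

Since $\alpha=\Theta(\sqrt{\varepsilon/\log n})$ and $\Lambda=O(\varepsilon^{-1}\log(n/\beta))$, Theorem 4.1 follows.

## 6 Lower Bounds

We describe the construction for Theorem 4.2. Appendix B contains all proofs, including the simpler proof of Theorem 4.3. Set
$$m=\lfloor\sqrt n\rfloor,\quad d=\lfloor m^{1/5}\rfloor,\quad\theta=d^{-1/3},\quad s=\Big\lfloor\frac{\ln d}{6\varepsilon}\Big\rfloor,\quad\mu=\lceil\sqrt s\rceil .$$
For large $n$ and $n^{-1/100}\le\varepsilon\le1$, these parameters satisfy
$$s=\Theta(\varepsilon^{-1}\log n),\qquad\mu\le s\le d^{1/6},\qquad e^{\varepsilon s}\le d^{1/6},\qquad2\mu d\le m^{1/4}.\tag{1}$$

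A *cluster* is a list of $d$ elements of $[m]$. Given clusters $K_1,\dots,K_m$, let $K(J)$ be the set of entries of the clusters indexed by $J$. For $U\subseteq[m]$, let $\nu(U)=|U|/m$, and let $\nu_j(U)$ be the fraction of entries of $K_j$ lying in $U$. Call $j$ *deficient for $U$* if $\nu_j(U)<\nu(U)-\theta$.

**Lemma 6.1.** *There are clusters $K_1,\dots,K_m$ such that:*

1. *$|K(J)|\ge(d-3)|J|$ whenever $|J|\le2\mu$;*
2. *for every $U\subseteq[m]$, at most $\theta m$ indices are deficient.*

**Lemma 6.2.** *For these clusters, there is a matroid on $[m]$ whose rank function $\varrho$ satisfies $\varrho(K(\{j\}))\le4$ for all $j$. Moreover, $\varrho(X)=\mu$ whenever $|X|=\mu$ and no cluster contains two elements of $X$.*

Let $f$ be the sum of $\varrho$ over $m$ disjoint copies of $[m]$, called *blocks*. The remaining $n-m^2$ elements contribute nothing. Set $B=m\mu$. Independently in each block, draw:

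- *scattered points* $x_1,\dots,x_\mu$, independently and uniformly from the block;
- a uniform index $j\in[m]$, and a *crowd* $x'_1,\dots,x'_s$ of independent uniform entries of $K_j$.

Let $D$ be the set of all drawn elements. Elements of $D$ cost $1$, and all others cost $2B$. The scattered points carry most of the value, but a billboard cannot select them at a much higher rate than the crowd.

**Lemma 6.3.** *Run an $(\varepsilon,\delta)$-DP billboard algorithm on this random input. Fix a block, and let $t$ be the expected number of its elements in $S\cap D$. Then $\Pr[x_1\in S]=O((t+1)/s)$.*

## 7 Conclusion

When the costs are the private data, the optimal billboard approximation ratio for monotone SMK is $\Theta(\sqrt{\varepsilon/\log n})$, and a price list attains it. We have not optimized the constants or the additive error, and we make no claim of practicality. For general joint DP, a factor $\sqrt{\log n}$ remains between Theorems 4.1 and 4.3. It would also be interesting to protect the objective and the costs simultaneously.

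## A Proofs from Section 5

For a set $W$ of copies, $W^{<x}$ denotes its members that precede $x$ in the scan.

**Proof of Lemma 5.1.** For each copy $(u,v)$, the map $(W,X)\mapsto\mathbf 1[(u,v)\in W]\,\mathbf 1[u\notin X]$ is a directed cut function. The expression defining $g$ is therefore jointly submodular in $(W,X)$, and minimizing over $X$ preserves submodularity. The expression is also nonnegative and nondecreasing in $W$. Taking $X=\varnothing$ completes part 1, and taking $X=A$ proves part 2.

For part 3, every $X\subseteq\mathcal N$ satisfies
$$f(X)+\sum_{o\in O\setminus X}v_o\ge w(O\cap X)+w(O\setminus X)=w(O).\qquad\square$$

**Proof of Lemma 5.2.** A trial evaluates $g$ at most $O(In|\mathcal V|M)=\tilde O(n)$ times. The expected number of trials is $1/\gamma=\tilde O(n/\beta)$. Each evaluation minimizes a submodular function on $\mathcal N$, which takes polynomial time (Schrijver, 2000). $\square$

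### A.1 Privacy Analysis

**Proof of Lemma 5.3.** The probabilities $a_x$ do not depend on $c$, so it suffices to prove privacy of the pair $(T,U)$. Fix an outcome $(T,U)$ consistent with the skipping rule, which does not involve $c$. Given $Q=(Q_1,\dots,Q_M)$, the outcome has probability
$$P_Q=\prod_{x\in T}\varphi(y_x)\prod_{x\in U}\big(1-\varphi(y_x)\big).$$

We claim that adding a new copy $x^*$ to one set $Q_i$ at most doubles $P_Q$. If $x^*\notin U$, nothing changes. Otherwise, only the scores of copies $x$ after $x^*$ change. Let $Z_x=T^{<x}\cup(Q_i\cap U^{<x})$, with $Q_i$ taken before the addition. The score $y_x$ decreases by
$$d_x=\frac{g(x\mid Z_x)-g(x\mid Z_x\cup\{x^*\})}{v(x)}=\frac{g(x^*\mid Z_x)-g(x^*\mid Z_x\cup\{x\})}{v(x)}\ge0 .$$
The factors indexed by $U$ do not increase. The factor indexed by $x\in T$ is multiplied by at most $2^{d_x}$.

If $x\in T$ precedes $x'$, then $Z_x\cup\{x\}\subseteq Z_{x'}$, so $g(x^*\mid Z_{x'})\le g(x^*\mid Z_x\cup\{x\})$. Also $v(x)\ge v(x^*)$ for every $x$ after $x^*$. Telescoping, and using that marginals are nonnegative, gives
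$$\sum_{x\in T\text{ after }x^*}d_x\le\frac{g(\{x^*\})}{v(x^*)}\le1 .$$
This proves the claim.

Now fix a person $u$. Let $N$ count the pairs $(x,i)$ with $x\in Q_i$ and $x$ owned by $u$. The sizes up to $b_u$ sum to at most $2b_u$. Hence $N$ is a sum of independent Bernoulli variables, with $\mathbb EN\le\rho:=2M\lambda'\le1/2$. It follows that
$$\mathbb E\,2^N\le e^\rho\qquad\text{and}\qquad\Pr[N=0]\ge1-\rho\ge e^{-2\rho}.$$

Let $P^-$ be the probability of the outcome when all copies of $u$ are deleted from the sets $Q_i$. It does not depend on $c_u$. The copies of different people are sampled independently. By the claim, the true probability therefore lies in $[e^{-2\rho}P^-,e^\rho P^-]$ for every value of $c_u$. The algorithm is $3\rho$-DP. $\square$

**Proof of Lemma 5.4.** By Lemma 5.3, the scans of one trial have total privacy parameter
$$\sum_{r=1}^I6M2^{r-I}\lambda\le12M\lambda=\varepsilon/6 .$$
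Thinning is post-processing. For fixed $z$ and $\tau$, changing $c_u$ affects only whether $u\in S_z$. This changes each of $f(S_z)$ and $\mathrm{pay}(z)$ by at most $1$, so the noisy score costs another $\varepsilon/6$. A trial is thus $\varepsilon/3$-DP. Theorem 3.2 and post-processing finish the proof. $\square$

### A.2 Utility Analysis

**Proof of Lemma 5.5.** Write $R_i=Q_i\cap U$, and let $R'=\{(u,v)\in U':\tau c_u\le v\}$. We may realize $R'$ as $Q'\cap U$, where $Q'$ is distributed as $Q_1$ and is independent of the scan. The owners of $R'$ form $S_z$, and $\mathrm{pay}(z)\le\sum_{x\in R'}v(x)$.

The scan decides the status of $x$ without looking at whether $x$ belongs to any $Q_i$ or to $Q'$. These membership indicators are therefore independent of the tuple $(\mathbf 1[x\in U],R_1^{<x},\dots,R_M^{<x},R'^{<x})$.

*Part 1.* If $x\in U$, then $\varphi(y_x)<1$, so $y_x>M/16$. Submodularity then gives $\frac1M\sum_ig(x\mid R_i^{<x})\ge v(x)/16$. Expanding each $g(R_i)$ into marginals and using independence,
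$$Y=\sum_{x\in\mathcal C}p_x\,\mathbb E\Big[\mathbf 1[x\in U]\,\frac1M\sum_ig(x\mid R_i^{<x})\Big]\ge\frac1{16}\,\mathbb E\sum_{x\in U}p_xv(x).$$
The last expectation equals $\mathbb E\sum_{x\in R'}v(x)$, which is at least $\mathbb E\,\mathrm{pay}(z)$. For each $u\in S_{b'}$, the copy $x=(u,b'_u)$ lies in $U$ and has $p_xv(x)=\lambda'(b'_u)^2/b_u$. Both bounds follow.

*Part 2.* We compare with an independent sample, as in adaptivity-gap arguments (Bradac et al., 2019). Monotonicity and submodularity give
$$g(R_i)\le g(R')+\sum_{x\in R_i}g(x\mid R'^{<x}).$$
By independence, the expectation of the sum is
$$\sum_{x\in\mathcal C}p_x\,\mathbb E\big[\mathbf 1[x\in U]\,g(x\mid R'^{<x})\big]=\mathbb Eg(R').$$
Hence $Y\le2\,\mathbb Eg(R')\le2\,\mathbb Ef(S_z)$, by Lemma 5.1(2).

*Part 3.* Call $x$ a *mistake* if $x\in T$ and $y_x>M/8$. Each copy is a mistake with probability at most $2^{-M/16}\le1/(2n)$. All copies together have size at most $2n$, so the total size $\sigma$ of the mistakes satisfies $\mathbb E\sigma\le1$.

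If $x\in T$ is not a mistake, then
$$\frac1M\sum_ig(x\mid T^{<x}\cup R_i)\le\frac{v(x)y_x}M\le\frac{v(x)}8\le\frac12g(x\mid T^{<x}),$$
where the last step holds because $x$ was not skipped. For a mistake, the left side is at most $g(x\mid T^{<x})\le\frac12g(x\mid T^{<x})+\frac12v(x)$. Summing over $x\in T$,
$$g(T)-\frac1M\sum_ig(R_i)\le\frac1M\sum_ig(T\mid R_i)\le\frac12g(T)+\frac\sigma2 .$$
Rearranging and taking expectations proves the bound.

*Part 4.* A copy outside $U$ either belongs to $T$ or was skipped. In the first case its marginal is zero. In the second, the bound follows from submodularity. $\square$

**Proof of Lemma 5.6.** Let $T_r$ be the final set $T$ of round $r$. Let $Y_r$ be that round's quantity $Y$, averaged over the earlier rounds. The bounds of Lemma 5.5 are affine in $Y$, so they hold unconditionally with $Y_r$.

*Case 1: $Y_r>\alpha f^*$ for some $r$.* Since $\alpha\le1/64$, parts 1 and 2 of Lemma 5.5 give
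$$\mathbb E\big[f(S_{z^r})-\alpha\,\mathrm{pay}(z^r)\big]\ge Y_r/2-16\alpha Y_r\ge\alpha f^*/4 .$$

*Case 2: $Y_r\le\alpha f^*$ for all $r$.* We show that $z^{I+1}=b^I$ satisfies the inequality.

We first bound the payment. Put $P_r=\mathbb E\,\mathrm{pay}(b^r)$ and $H=16\alpha f^*/\lambda\ge1$. Since $S_{b^r}\subseteq S_{b^{r-1}}$, the Cauchy–Schwarz inequality and Lemma 5.5(1) give
$$P_r^2\le\mathbb E\Big[\sum_{u\in S_{b^r}}b^{r-1}_u\Big]\cdot\mathbb E\Big[\sum_{u\in S_{b^r}}\frac{(b^r_u)^2}{b^{r-1}_u}\Big]\le P_{r-1}\,2^{I-r}H .$$
Thus $\xi_r=P_r/(2^{I-r+1}H)$ satisfies $\xi_r^2\le\xi_{r-1}$. Since $\xi_0\le n$ and $2^I\ge\log_2n$, we get $\xi_I\le2$. Therefore
$$\alpha P_I\le4\alpha H=64\alpha^2f^*/\lambda=f^*/16 .\tag{2}$$

We next bound the value of $A=S_{b^I}$. Order $\mathrm{OPT}$ arbitrarily, and let $w_o$ be the marginal of $o$ over its predecessors. Then $w(\mathrm{OPT})=f^*$, and $w(X)\le f(X)$ for all $X\subseteq\mathrm{OPT}$.

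Call $o$ *heavy* if $w_o\ge\max\{\tau c_o,1/n\}$. The other elements have total weight at most $\tau B+1$. For a heavy $o$, choose $v_o\in\mathcal V$ with $w_o\le v_o\le2w_o$.

If a heavy $o$ lies outside $A$, then $b^I_o<\tau c_o\le v_o\le b^0_o$. So there is a unique round $r$ with $b^r_o<v_o\le b^{r-1}_o$. In that round, the copy $(o,v_o)$ lies in $\mathcal C\setminus U$. Let $O_r$ be the set of elements assigned to round $r$ in this way, and let $W_r=\{(o,v_o):o\in O_r\}$. By Lemmas 5.1(3) and 5.5(4),
$$w(O_r)\le g(W_r)\le g(T_r)+\sum_{o\in O_r}\frac{v_o}4\le g(T_r)+\frac{w(O_r)}2 .$$
Hence $w(O_r)\le2g(T_r)$. Using $f(A)\ge w(\mathrm{OPT}\cap A)$, Lemma 5.5(3) and $\alpha f^*\ge1$,
$$\mathbb Ef(A)\ge f^*-\tau B-1-I(4\alpha f^*+2)\ge f^*/2-7I\alpha f^* .$$
Since $I\le2\sqrt M$, we have $I\alpha\le2/(32\sqrt{72})<1/128$, and so $\mathbb Ef(A)\ge f^*/4$. Together with (2), this gives
$$\mathbb Ef(A)-\alpha P_I\ge3f^*/16\ge\alpha f^*/4 .\qquad\square$$

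**Proof of Lemma 5.7.** Each Laplace variable exceeds $\Lambda$ with probability $\beta\gamma/2$. The number of trials is independent of these variables and has mean $1/\gamma$. With probability at least $1-\beta/2$, none of them exceeds $\Lambda$. On this event, every list of score at least $\Lambda$ has $\mathrm{pay}(z)\le\tau B$, so the output satisfies $\pi(S)\le B$.

If $\alpha f^*<512$, the value bound is trivial because $\Lambda\ge8$. Assume $\alpha f^*\ge512$. We show that a trial has score at least $\alpha f^*/64$ with probability at least $p_0$.

Since $f^*\le n$, one possible value of $\tau$ satisfies $f^*/4<\tau B\le f^*/2$. The trial draws this $\tau$, and the index $j$ given by Lemma 5.6, with probability $1/(|\mathcal V|(I+1))$. The random variable in that lemma is at most $n$ and has mean at least $\alpha f^*/8+1$. With conditional probability at least $1/n$, therefore,
$$f(S_{z^j})\ge\alpha f^*/8+\alpha\,\mathrm{pay}(z^j).$$

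Fix such a vector $z^j$, and let
$$q^*=\min\Big\{1,\frac{\tau B}{4\,\mathrm{pay}(z^j)}\Big\}\ge\frac1n .$$
The draw of $q$ is independent of $z^j$, and it lies in $(q^*/2,q^*]$ with probability $1/|\mathcal V|$. In that case the thinned vector has $\mathbb E\,\mathrm{pay}(z)\le\tau B/4$, and Lemma 3.3 gives
$$\mathbb Ef(S_z)\ge\tfrac12\min\{\alpha f^*/8,\ \alpha\tau B/4\}\ge\alpha f^*/32\ge16 .$$

By Markov's inequality, $\mathrm{pay}(z)>\tau B/2$ has probability at most $1/2$. By Chebyshev's inequality and Lemma 3.3, $f(S_z)<\frac12\mathbb Ef(S_z)$ has probability at most $1/4$. So with probability at least $1/4$, the score before noise is at least $\min\{\alpha f^*/64,f^*/8\}=\alpha f^*/64$. The noise is nonnegative with probability $1/2$. The product of these probabilities is $p_0$.

The probability that no trial reaches this score is at most $\sum_{t\ge1}\gamma(1-p_0)^t\le\gamma/p_0=\beta/2$. Suppose that some trial reaches it and that no noise exceeds $\Lambda$. If the best list is returned, its value is at least $\alpha f^*/64-\Lambda$. If it is rejected, then $\alpha f^*/64<\Lambda$, and the bound holds trivially. $\square$

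## B Proofs from Section 6

In both constructions, costs lie in $\{1,2B\}$, $D$ is the set of unit-cost elements, and $f\le n$. A feasible set is contained in $D$. Every admissible algorithm therefore satisfies
$$\mathbb E|S\cap D|\le B+1,\qquad\mathbb Ef(S)\le\mathbb Ef(S\cap D)+1 .\tag{3}$$

### B.1 Proof of Theorem 4.2

**Proof of Lemma 6.1.** Draw all entries of all clusters independently and uniformly.

For part 1, fix $J$ with $1\le|J|=\ell\le2\mu$, and expose its $\ell d$ entries one at a time. Each entry repeats an earlier one with conditional probability at most $\ell d/m$. By (1), the probability of at least $3\ell$ repeats is at most
$$\binom{\ell d}{3\ell}\Big(\frac{\ell d}m\Big)^{3\ell}\le\Big(\frac{(\ell d)^2}m\Big)^{3\ell}\le m^{-3\ell/2}.$$
A union bound over $J$ gives failure probability at most $\sum_{\ell\ge1}m^{-\ell/2}=o(1)$.

For part 2, fix $U$. The indices are deficient independently, each with probability at most $e^{-2\theta^2d}$ by Hoeffding's inequality. A union bound over $U$ and over the set of deficient indices gives failure probability at most $4^me^{-2\theta^3dm}=(4/e^2)^m=o(1)$. $\square$

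**Proof of Lemma 6.2.** Define
$$h(X,J)=|X\cup K(J)|-(d-4)|J|,\qquad\varrho(X)=\min\Big\{\mu,\ \min_{|J|\le2\mu}h(X,J)\Big\}.$$
The function $h$ is jointly submodular, being a coverage function minus a modular function. By Lemma 6.1(1),
$$h(X,J)\ge|J|+|X\setminus K(J)|\qquad\text{whenever }|J|\le2\mu .\tag{4}$$
The function $\varrho$ is integer-valued and monotone. It is nonnegative by (4), and taking $J=\varnothing$ shows $\varrho(X)\le|X|$.

To check submodularity, take sets $X$ and $X'$. If either has value $\mu$, the submodular inequality follows from monotonicity and $\varrho\le\mu$. Otherwise, (4) shows that their minimizers $J$ and $J'$ each have size less than $\mu$. Then $|J\cup J'|\le2\mu$, and
$$\varrho(X)+\varrho(X')\ge h(X\cup X',J\cup J')+h(X\cap X',J\cap J')\ge\varrho(X\cup X')+\varrho(X\cap X').$$
So $\varrho$ is a matroid rank function.

Taking $J=\{j\}$ gives $\varrho(K(\{j\}))\le4$. If $|X|=\mu$ and no cluster contains two elements of $X$, then $|X\setminus K(J)|\ge\mu-|J|$. In that case (4) gives $\varrho(X)=\mu$. $\square$

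**Proof of Lemma 6.3.** Let $U$ be the set of elements of the block that would be selected, given the published message, if their cost were $1$. This set is a function of the message, so it is $(\varepsilon,\delta)$-DP. Within the block, $S\cap D=U\cap D$. Below, privacy is always applied after conditioning on all draws, and we use $e^\varepsilon\le e$.

*From a scattered point to the block.* Let $U^-$ be the corresponding set when the draw $x_1$ is omitted from the input. The omission changes at most one cost, and $U^-$ is independent of $x_1$. Applying privacy twice,
$$\Pr[x_1\in U]\le e\Pr[x_1\in U^-]+\delta=e\,\mathbb E\nu(U^-)+\delta\le e^2\,\mathbb E\nu(U)+4\delta .$$

*From the block to the cluster.* Omitting the whole crowd changes at most $s$ costs and makes the message independent of $j$. By group privacy, Lemma 6.1(2) and (1),
$$\Pr[j\text{ is deficient for }U]\le e^{\varepsilon s}(\theta+s\delta)\le2/s .$$
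Since $\theta\le1/s$, it follows that $\mathbb E\nu(U)\le\mathbb E\nu_j(U)+3/s$.

*From the cluster to the crowd.* Let $U^\circ$ be the corresponding set when only the draw $x'_1$ is omitted. Given $j$, it is independent of $x'_1$. Hence
$$\mathbb E\nu_j(U)\le e\,\mathbb E\nu_j(U^\circ)+\delta=e\Pr[x'_1\in U^\circ]+\delta\le e^2\Pr[x'_1\in U]+4\delta .$$

*From the crowd to the expenditure.* By Lemma 6.1(1), no element appears more than four times in $K_j$. The expected number of coinciding pairs in the crowd is thus at most $\binom s2\cdot\frac4d\le1$. The sum $\sum_i\mathbf 1[x'_i\in U]$ is at most $|U\cap D|$ plus the number of such pairs. Therefore $s\Pr[x'_1\in U]\le t+1$.

Combining the four bounds with $\delta\le1/s$ proves the lemma. $\square$

**Proof of Theorem 4.2.** Each crowd has rank at most $4$. By Lemma 6.3 and the symmetry of the scattered points, a block contributes at most $4+O(\mu(t+1)/s)$ to $\mathbb Ef(S\cap D)$. By (3), the values $t$ of the $m$ blocks sum to at most $m\mu+1$. Averaged over the random input,
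$$\mathbb Ef(S)\le1+4m+O(m\mu^2/s)=O(m).$$

The scattered points of all blocks form a feasible set. Two scattered points of a block coincide or share a cluster with probability at most $1/m+m(d/m)^2\le2d^2/m$. By Lemma 6.2 and (1), the scattered points of a block have rank $\mu$ with probability at least $1-\mu^2d^2/m\ge1/2$. Thus $\mathbb Ef(\mathrm{OPT})\ge B/2$.

Since $f(\mathrm{OPT})\le B$ always, the event $f(\mathrm{OPT})\ge B/4$ has probability at least $1/3$. Conditioned on this event, $\mathbb Ef(S)$ is still $O(m)$. Some cost vector therefore satisfies both
$$f(\mathrm{OPT})\ge m\mu/4=\Omega\big(\sqrt{n\log n/\varepsilon}\big)\qquad\text{and}\qquad\mathbb Ef(S)=O(\sqrt n).\qquad\square$$

### B.2 Proof of Theorem 4.3

Let $s=\lfloor1/\varepsilon\rfloor$ and $B=\lceil\sqrt{ns}\rceil$, so that $Bs\le n$ for large $n$. Form $B$ disjoint groups of $s$ people, and let $f(S)$ count the groups that $S$ meets.

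Independently for each group, with probability $1/\sqrt s$ make the group *full* by putting all its members in $D$. Otherwise put one uniformly random member in $D$. Every resulting input has $f(\mathrm{OPT})=B=\Omega(\sqrt{n/\varepsilon})$.

Let $t_a$ be the expected number of selected members of group $a$, conditioned on that group being full. By (3),
$$\sum_at_a\le(B+1)\sqrt s .$$

Fix a member $u$ of group $a$ and all costs outside the group. The input in which only $u$ has unit cost differs from the full one in $s-1$ costs, none of them $c_u$. Joint privacy therefore applies to the event $u\in S$ at each change, and
$$\Pr[u\in S\mid\text{only }u]\le e\big(\Pr[u\in S\mid\text{full}]+s\delta\big).$$
Averaging over $u$ and the outside costs shows that group $a$ contributes at most $1/\sqrt s+e(t_a/s+s\delta)$ to $\mathbb Ef(S\cap D)$. Summing over the groups and using (3),
$$\mathbb Ef(S)\le1+\frac B{\sqrt s}+\frac{e(B+1)}{\sqrt s}+eBs\delta=O(\sqrt n).$$
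Some cost vector in the support satisfies the same bound. $\square$
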